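\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}[section]
\newcommand{\A}{\mathcal{A}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\title{A characterization of robustly testable two-sample hypotheses under bounded likelihood-ratio moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust Wald-type tests use each sample only through averages of bounded functions. We prove that, under a fixed fraction of contamination, almost nothing is lost by doing so. Consider arbitrary composite hypotheses about two samples of comparable sizes and total size $N$. Let $\Delta(h)$ be the largest margin by which the expectations of $e^h$ functions with values in $[0,1]$ can separate the hypotheses. If the model has bounded Kullback--Leibler radius, the largest fraction of replaced observations that any test can withstand lies, up to $o(1)$, between the values of $\Delta(h)/2$ at $h\ll N$ and at $h\gg N$. If every moment of the likelihood ratios is bounded, the largest tolerable fraction of Huber contamination lies in the same way between the values of $\Delta(h)/\{1+\Delta(h)\}$ at $h\ll N$ and at $h=N^{1+\eta}$, for any fixed $\eta>0$. The results are uniform in the dimension and need no convexity, symmetry or smoothness. We apply them to partial homogeneity with nuisance parameters, to the estimation of an arbitrary real contrast, and to one-sided alternatives for vectors of normal means.
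\end{abstract}

\section{Introduction}\label{SEC:intro}

The comparison of a treatment group with a control group often involves many parameters, a composite null hypothesis, and some observations that do not follow the model. It is then important to know how much contamination a test can survive at the available sample size, and what kind of test survives the most.

Formally, let $\{P_\theta:\theta\in\Theta\}$ be a family of distributions on a measurable space $\mathcal X$. Independent samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ are drawn from $P_{\theta_1}$ and $P_{\theta_2}$. With $\vt=(\theta_1,\theta_2)$, we wish to test
\begin{equation}\label{EQ:hyp}
H_0:\vt\in\Theta_0\quad\text{against}\quad H_1:\vt\in\Theta_1,
\end{equation}
where $\Theta_0$ and $\Theta_1$ are any nonempty subsets of $\Theta^2$. Ghosh, Martin, Basu and Pardo \cite{GMBP} proposed Wald-type tests for smooth restrictions $\psi(\theta_1,\theta_2)=0$. They summarize each sample by a minimum density power divergence estimator, and they deduce robustness from the boundedness of its estimating function. Their analysis concerns infinitesimal contamination in fixed dimension, and they leave one-sided alternatives for vector parameters open. It does not show whether a test built on another principle could do much better.

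Without contamination, other tests do much better. The chi-square test detects a difference of fixed length between two $p$-variate normal means from about $\sqrt p$ observations, whereas estimating the difference takes about $p$. For uncontaminated testing, an analogue of the entropy theory of estimation has been hard to find; see Jia and Polyanskiy \cite{JP}.

With contamination, simple hypotheses are well understood \cite{Huber,VPJ}. The limiting breakdown point of tests in a fixed model is governed by the total variation distance between the hypotheses \cite{HSP}. For composite hypotheses, general sufficient sample sizes come from covering and minimum distance arguments \cite{LeCam,Birge,Yatracos,DL,CGR,ZJS}. Matching lower bounds have been found one model at a time: for discrete distributions \cite{VV,CJKL}, normal means \cite{DKS,CHLLN} and normal covariance matrices \cite{DK}. Among general results, Blanc and Valiant \cite{BV} compare contamination schemes with each other up to a polynomial change of sample size, but do not determine what is testable under any of them.

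In this paper we prove a converse to the minimum distance argument for all hypotheses (\ref{EQ:hyp}), under the integrability assumptions of Section \ref{SEC:prelim}. If any test withstands a fraction $\eps$ of contamination with $N$ observations, then a family of bounded functions separates the hypotheses by essentially the margin that $\eps$ requires. The logarithm of the size of this family is $O(N)$ for replacement contamination and $N^{1+o(1)}$ for Huber contamination. A Wald-type test built from the family therefore withstands almost the same fraction, with $O(N)$ or $N^{1+o(1)}$ observations respectively. The result can be read as a quantitative, robust form of the theorem of Le Cam and Schwartz \cite{LS} that links consistency to weak topologies. To our knowledge, no such converse has been published.

Section \ref{SEC:prelim} fixes the setting. Section \ref{SEC:general} defines the tests and states the main theorems. Section \ref{SEC:partial} treats partial homogeneity and the estimation of contrasts, and Section \ref{SEC:onesided} treats one-sided alternatives. Section \ref{SEC:conclusion} has some closing remarks. The proofs are collected in Appendix \ref{APP}.

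\subsection{Contamination schemes and assumptions}\label{SEC:prelim}

Put $N=n+m$ and $n_\wedge=\min(n,m)$, and let $0\le\eps<1/2$. We consider two schemes, each with its own threshold $t_\eps$.
\begin{itemize}
\item \emph{Replacement contamination.} At most $\eps n$ of the $X_i$ and at most $\eps m$ of the $Y_i$ are replaced, by a possibly random rule that may depend on $\vt$ and on all the data. Here $t_\eps=2\eps$.
\item \emph{Huber contamination.} The $i$-th sample is i.i.d.\ from $(1-\eps)P_{\theta_i}+\eps Q_i$, where $Q_1$ and $Q_2$ are arbitrary. Here $t_\eps=\eps/(1-\eps)$.
\end{itemize}
The \emph{risk} of a test is the sum of its largest type I and largest type II error probabilities, over parameters and contaminations. Let $\mathcal R(n,m,\eps)$ be the infimum of the risk over all tests. For a fixed $\alpha\in(0,1)$, the \emph{optimal breakdown point} is
\[
\eps^*=\sup\{\eps:\mathcal R(n,m,\eps)\le\alpha\},\qquad \sup\emptyset=0 .
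\]

Suppose that $P_\theta$ has density $f_\theta$ with respect to a probability measure $\mu$. We use Assumption (A) for replacement contamination and Assumption (B) for Huber contamination.

\medskip\noindent\textbf{Assumption (A):} For some $\kappa\ge1$, we have $\KL(P_\theta\|\mu)\le\kappa$ for all $\theta$.

\smallskip\noindent\textbf{Assumption (B):} For every integer $q\ge2$ there is $V_q<\infty$ with $\int f_\theta^q\,d\mu\le V_q$ for all $\theta$.

\medskip\noindent
By Jensen's inequality, (B) implies (A) with $\kappa=\max(1,\log V_2)$. Both hold for any class of uniformly bounded densities. They also hold for $N(\theta,I_p)$ with $\|\theta\|\le R$, where $V_q=e^{q(q-1)R^2/2}$ does not depend on $p$.

\section{General Composite Hypotheses}\label{SEC:general}

A \emph{score} is a measurable function $a:\mathcal X\to[0,1]$. We write $Pa=\int a\,dP$. For a nonempty finite family $\A$ of scores, put
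\[
d_\A(\theta,\theta')=\max_{a\in\A}|P_\theta a-P_{\theta'}a|,\qquad
d_\A(\vt,\vt')=\max_{i=1,2}d_\A(\theta_i,\theta_i').
\]
The \emph{separation function} of the problem (\ref{EQ:hyp}) is
\begin{equation}\label{EQ:Delta}
\Delta(h)=\sup_{\log|\A|\le h}\ \inf_{\vt\in\Theta_0,\ \vt'\in\Theta_1}d_\A(\vt,\vt'),\qquad h\ge0 .
\end{equation}
It is nondecreasing in $h$ and involves only the distributions of single observations.

\subsection{The Tests and Their Robustness Properties}

Let $\widehat P_i$ be the empirical distribution of the observed $i$-th sample, and let $\eta>0$. Define $C_i$ as the set of $\theta\in\Theta$ such that, for all $a\in\A$,
\begin{align*}
|\widehat P_ia-P_\theta a|&<\eps+\eta/4 &&\text{(replacement)},\\
|\widehat P_ia-(1-\eps)P_\theta a-\eps/2|&<\eps/2+\eta/4 &&\text{(Huber)}.
\end{align*}
We reject $H_0$ when $C_1\times C_2$ contains no point of $\Theta_0$. The test is of Wald type in the following sense: each sample separately gives a confidence region from bounded estimating functions, and $H_0$ is rejected when the regions exclude it. The next result is the standard minimum distance bound \cite{Yatracos,DL,ZJS}. It needs neither (A) nor (B).

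\begin{theorem}\label{THM:upper}
Under either scheme, $C_i$ has $d_\A$-diameter at most $t_\eps+\eta$, and it contains $\theta_i$ with probability at least $1-2|\A|e^{-n_\wedge\eta^2/8}$. If $\Delta(h)>t_\eps+\eta$, then for a suitable $\A$ the test has risk at most $8\exp(h-n_\wedge\eta^2/8)$.
\end{theorem}

\subsection{Optimality Properties}

The next two theorems are our main results. They show that the condition of Theorem \ref{THM:upper} is also nearly necessary, with the same threshold $t_\eps$.

\begin{theorem}\label{THM:rep}
There is an absolute constant $C$ with the following property. Suppose that Assumption (A) holds, $0<\eta<1$ and $n_\wedge\ge C\eta^{-3}$. If
\[
\Delta\left(C\kappa^2\eta^{-6}N\right)<2\eps-\eta,
\]
then $\mathcal R(n,m,\eps)\ge1-\eta$ under replacement contamination.
\end{theorem}

\begin{theorem}\label{THM:huber}
Suppose that Assumption (B) holds and $0<\eta<1$. There is $N_0$, depending only on $\eta$ and $(V_q)$, with the following property. If $N\ge N_0$ and
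\[
\Delta\left(N^{1+\eta}\right)<\frac{\eps}{1-\eps}-\eta,
\]
then $\mathcal R(n,m,\eps)\ge1-\eta$ under Huber contamination.
\end{theorem}

\begin{corollary}\label{COR:breakdown}
Consider any sequence of models and hypotheses, with $N\to\infty$ and $n/m$ bounded away from $0$ and $\infty$. Let $h_N/N\to0$ and $h_N'/N\to\infty$. If (A) holds with a fixed $\kappa$, then under replacement contamination
\[
\tfrac12\Delta(h_N)-o(1)\le\eps^*\le\tfrac12\Delta(h_N')+o(1).
\]
If (B) holds with fixed $(V_q)$, then under Huber contamination, for each fixed $\eta>0$,
\[
\frac{\Delta(h_N)}{1+\Delta(h_N)}-o(1)\le\eps^*\le\frac{\Delta(N^{1+\eta})}{1+\Delta(N^{1+\eta})}+o(1).
\]
\end{corollary}

Both proofs begin with a prior on $\Theta_0\times\Theta_1$ under which every score is very unlikely to separate the two parameters. This duality step follows the fractional covering argument for statistical queries in \cite{Feldman}. For Theorem \ref{THM:rep} we then use the pinning lemma \cite{Montanari,RT}, whose use for contaminated samples goes back to \cite{BV}, and Marton's coupling \cite{Marton}.

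Theorem \ref{THM:huber} is harder, because the outliers cannot depend on the clean observations. The moment matching method \cite{VV,WY} needs a prior with independent coordinates, and our prior has no structure. We first pass to a prior that satisfies an inequality of Poincar\'e type. The variational principle that we use for this is related to strong data processing inequalities \cite{AGKN} and to the decompositions in \cite{Austin}. The inequality makes a finite cumulant expansion accurate, much as in Barbour's expansion \cite{Barbour}. We then construct a vanishing fraction of outliers that cancels the cumulants of the prior to any fixed order.

From now on, fix one of the two schemes and its assumption. Let $\bar h$ denote $C\kappa^2\eta^{-6}N$ for replacement and $N^{1+\eta}$ for Huber contamination, and assume that $n$ and $m$ meet the size condition of the corresponding theorem. The theorems then give the implication
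\begin{equation}\label{EQ:converse}
\mathcal R(n,m,\eps)<1-\eta\ \Longrightarrow\ 
\text{some $\A$ with $\log|\A|\le\bar h$ has $d_\A>t_\eps-2\eta$ on $\Theta_0\times\Theta_1$.}
\end{equation}
Le Cam \cite{LeCam} and Birg\'e \cite{Birge} construct tests by cutting hypotheses into pieces with separated convex hulls. For robust testing such pieces must exist.

\begin{corollary}\label{COR:convex}
Suppose that $\mathcal R(n,m,\eps)<1-\eta$. Then $\Theta$ has a partition into at most $\exp(C'\kappa\bar h/\eta^2)$ cells, with $C'$ an absolute constant, such that the following holds. For any $\vt\in\Theta_0$ and $\vt'\in\Theta_1$ there is an $i$ for which every mixture over the cell of $\theta_i$ is at total variation distance at least $t_\eps-3\eta$ from every mixture over the cell of $\theta_i'$.
\end{corollary}

\begin{example}[Some assumption is needed]
\normalfont
Let $P_\theta$ be the point mass at $\theta\in\mathbb N$, and test $\theta_1=\theta_2$ against $\theta_1\ne\theta_2$. Comparing the two sample modes has risk zero under replacement. Yet $\Delta(h)=0$ for all $h$, because finitely many scores take nearly equal values at some two integers.
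\end{example}

\begin{example}[Huber contamination costs at least a logarithm]\label{EXM:log}
\normalfont
Take all distributions on $k$ points, $k$ even, with masses at most $2/k$. Test equality against total variation distance at least $1/2$. Hoeffding's inequality for a random half of the points gives $\Delta(h)=O(\sqrt{(h+1)/k})$. However, the distance between two distributions on $k$ points can be estimated to any fixed accuracy from $O(k/\log k)$ observations \cite{VV}. This gives a test that withstands Huber contamination with $\eps=0.05$. So $N^{1+\eta}$ in Theorem \ref{THM:huber} cannot be replaced by a sequence that is $o(N\log N)$.
\end{example}

\section{Partial Homogeneity and Estimation of Contrasts}\label{SEC:partial}

\subsection{Nuisance Parameters}

Let $\psi$ map $\Theta$ into a metric space with distance $d$, all other features of $\theta$ being nuisance parameters. Consider
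\begin{equation}\label{EQ:partial}
H_0:\psi(\theta_1)=\psi(\theta_2)\quad\text{against}\quad H_1:d(\psi(\theta_1),\psi(\theta_2))\ge\delta .
\end{equation}
The strategy of \cite{GMBP} is to estimate $\psi$ from each sample and compare the estimates. The next result shows that this strategy is available, with suitable estimators, whenever any robust test exists.

\begin{corollary}\label{COR:partial}
Let $3\eta\le\eps$, and suppose that $\mathcal R(n,m,\eps)<1-\eta$ for (\ref{EQ:partial}). Then for each $n'$ there is an estimator $\widehat\psi$, based on one sample of size $n'$ with contamination $\eps-3\eta$, such that $d(\widehat\psi,\psi(\theta))<\delta$ with probability at least $1-2\exp(\bar h-n'\eta^2/8)$. With two such samples, the test that rejects when $d(\widehat\psi_1,\widehat\psi_2)\ge2\delta$ has risk at most $8\exp(\bar h-n'\eta^2/8)$ against separation $4\delta$.
\end{corollary}

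\subsection{Real Contrasts}

Now let $\psi(\vt)$ be any real function on $\Theta^2$. Let $r^*$ be the infimum of those $r>0$ for which some estimator is within $r$ of $\psi(\vt)$ with probability at least $2/3$, for all parameters and contaminations. Define
\[
\omega(t,h)=\inf_{\log|\A|\le h}\ \sup\{|\psi(\vt)-\psi(\vt')|:d_\A(\vt,\vt')\le t\}.
\]
With all scores in place of $\A$, this is the total variation modulus of Donoho and Liu \cite{DL}. That modulus describes the error as $N\to\infty$ in a fixed model. Limiting the number of scores describes it in finite samples, with the same constant $1/2$.

\begin{theorem}\label{THM:functional}
Fix $0<\eta<1/3$. If $n_\wedge$ exceeds a constant depending only on $\eta$ and on the constants in (A) or (B), then
\[
\frac{\omega(t_\eps-2\eta,\ \bar h+4\kappa N)}{2+\eta}\le r^*\le\frac{\omega(t_\eps+\eta,\ n_\wedge\eta^2/8-3)}{2}.
\]
\end{theorem}

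\section{One-Sided Alternatives for Vector Parameters}\label{SEC:onesided}

Let $P_\theta=N(\theta,I_p)$ with $\|\theta\|\le R$. Let $\mathcal C$ be any cone containing a nonzero vector, and let $0<\rho\le2R$. We test
\begin{equation}\label{EQ:cone}
H_0:\theta_1=\theta_2\quad\text{against}\quad H_1:\theta_1-\theta_2\in\mathcal C,\ \ \|\theta_1-\theta_2\|\ge\rho .
\end{equation}
Put $\mathsf D(x)=2\Phi(x/4)-1$, where $\Phi$ is the standard normal distribution function, and
\[
c(h)=\sup_{\log|\mathcal U|\le h}\ \inf_{v\in\mathcal C,\,\|v\|=1}\ \max_{u\in\mathcal U}|\langle u,v\rangle|,
\]
where $\mathcal U$ ranges over finite sets of unit vectors.

\begin{theorem}\label{THM:cone}
For the problem (\ref{EQ:cone}), all $h\ge0$ and all integers $r\ge1$,
\begin{align*}
\Delta(h+\log r)&\ge\mathsf D(\rho\,c(h))-R/r,\\
\Delta(h)&\le\min\left\{\mathsf D(\rho),\ \tfrac{\rho}{4}e^{\rho^2/8}\left(c(h+\log r)+r^{-1/2}\right)\right\}.
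\end{align*}
\end{theorem}

Keep $R$ and $\rho$ fixed in the setting of Corollary \ref{COR:breakdown}. The optimal breakdown point stays away from zero if $c(h_N)$ does. It tends to zero if $c(h_N')\to0$ under replacement, or if $c(N^{1+\eta})\to0$ under Huber contamination. When $N/p\to\infty$, a net of the sphere gives $c(h_N)\to1$ for some $h_N=o(N)$. The Huber breakdown point then tends to the classical value $\mathsf D(\rho)/\{1+\mathsf D(\rho)\}$ for every cone.

\begin{example}[Improvement in all endpoints]\label{EXM:orthant}
\normalfont
For the positive orthant, $c(h)\to0$ when $p\to\infty$ and $h=o(p)$. Hence $\eps^*\to0$ if $N=o(p)$ under replacement, and if $N\le p^{1-\eta}$ under Huber contamination. Without contamination, $N\gg\sqrt p$ is enough for a consistent test.
\end{example}

\begin{example}[A circular cone]\label{EXM:circular}
\normalfont
Let $\mathcal C=\{v:v_1\ge c_0\|v\|\}$ with a fixed $c_0\in(0,1)$. Then $\Delta(h)\to\mathsf D(c_0\rho)$ when $h\to\infty$ and $h=o(p)$. For $N\to\infty$ with $N\le p^{1-\eta}$, the optimal Huber breakdown point therefore tends to $\mathsf D(c_0\rho)/\{1+\mathsf D(c_0\rho)\}$. With $\rho=2$ and $c_0=1/2$ this limit is about $0.165$, while the limit for $N/p\to\infty$ is about $0.277$.
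\end{example}

\section{Concluding remarks}\label{SEC:conclusion}

Under Assumptions (A) and (B), the separation function determines how much contamination a two-sample test can withstand. The sample size is determined up to a constant factor for replacement and up to a factor $N^{o(1)}$ for Huber contamination. To this extent, bounded estimating functions are a complete tool for robust testing.

The results have three limitations. The optimal family of scores depends on the hypotheses and may be hard to compute, and we do not claim that density power divergence scores are optimal. The theorems are sharp for a fixed contamination fraction, and do not give the exact rates as $\eps\to0$. Finally, we do not know whether the factor $N^{o(1)}$ can be reduced to the factor $\log N$ of Example \ref{EXM:log}.

\appendix
\section{Proof of Results}\label{APP}

\subsection{Proof of Theorem \ref{THM:upper}}

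The diameter is at most $2\eps+\eta/2$ under replacement and at most $(\eps+\eta/2)/(1-\eps)$ under Huber contamination. Both are at most $t_\eps+\eta$. Replacement changes $\widehat P_ia$ by at most $\eps$, and in the Huber case $|\eps Q_ia-\eps/2|\le\eps/2$. So the coverage follows from Hoeffding's inequality.

Choose $\A$ with $\log|\A|\le h$ and $d_\A>t_\eps+\eta$ on $\Theta_0\times\Theta_1$. Then $C_1\times C_2$ cannot meet both hypotheses, so the test is correct whenever both regions cover. Its acceptance region is an open set of vectors of empirical means, and is thus measurable. \qed

\subsection{A Duality Lemma}

For $z=(\vt,\vt')\in\Theta_0\times\Theta_1$, write $d_a(z)=d_{\{a\}}(\vt,\vt')$.

\begin{lemma}\label{LEM:dual}
Assume (A). Let $0<\eta<1$ and $L>0$, and suppose that $\Delta(h)<t$ for some $h\ge2L+(\kappa+1)/\eta+2\log(9/\eta)$. Then there is a finitely supported prior $\nu$ on $\Theta_0\times\Theta_1$ such that every prior $\pi\ll\nu$ satisfies
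\begin{equation}\label{EQ:means}
\TV\left(E_\pi P_{\theta_i},E_\pi P_{\theta_i'}\right)\le t+3\eta+\frac{\KL(\pi\|\nu)+\log2}{L},\qquad i=1,2 .
\end{equation}
\end{lemma}

\noindent\emph{Proof.}
It suffices to find $\nu$ with $\nu(d_a>t+3\eta)\le e^{-L}$ for every score $a$. Indeed, (\ref{EQ:means}) then follows by taking $a$ to attain the total variation distance and using $\pi(S)\log\{1/\nu(S)\}\le\KL(\pi\|\nu)+\log2$.

Suppose that no such $\nu$ exists, and let $\mathcal Z\subset\Theta_0\times\Theta_1$ be finite. By the minimax theorem for finite games, some finitely supported distribution on scores has $\Pr(d_a(z)>t+3\eta)\ge e^{-L}$ for all $z\in\mathcal Z$.

Put $B=e^{(\kappa+1)/\eta}$ and $\tilde f_\theta=f_\theta1\{f_\theta\le B\}$. Since $\int f_\theta\log_+f_\theta\,d\mu\le\kappa+1$, we have $\int(f_\theta-\tilde f_\theta)\,d\mu\le\eta$. So truncation changes $d_a(z)$ by at most $\eta$. Also $\|\tilde f_\theta\|_{L^2(\mu)}\le\sqrt B$. Define
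\[
\varphi(x)=\min\{1,(|x|-t-\eta)_+/\eta\},\qquad
\varphi_z(a)=\sum_{i=1}^2\varphi\left(\int a(\tilde f_{\theta_i}-\tilde f_{\theta_i'})\,d\mu\right).
\]
Then $E\varphi_z(a)\ge e^{-L}$, and $\varphi_z(a)>0$ implies $d_a(z)>t$.

Draw $r=\lceil65Be^{2L}/\eta^2\rceil$ independent scores $a_l$, and note that $\log r\le h$. Symmetrization, the contraction principle and the Cauchy--Schwarz inequality give
\[
E\max_{z\in\mathcal Z}\Big\{E\varphi_z(a)-\frac1r\sum_l\varphi_z(a_l)\Big\}\le\frac{8\sqrt B}{\eta\sqrt r}<e^{-L}.
\]
So some $r$ scores satisfy $\max_ld_{a_l}(z)\ge t$ for all $z\in\mathcal Z$. For each $z$ this condition is closed in the weak-$*$ compact set of $r$-tuples of scores in $L^\infty(\mu)^r$, and $r$ does not depend on $\mathcal Z$. Hence one $r$-tuple works for all $z$. This contradicts $\Delta(h)<t$. \qed

\subsection{Proof of Theorem \ref{THM:rep}}

We show that $n_\wedge\ge\eta^{-3}$ and $\Delta(30\kappa^2\eta^{-6}N)<2\eps-8\eta$ imply $\mathcal R\ge1-8\eta$. The theorem follows on replacing $\eta$ by $\eta/8$. Apply Lemma \ref{LEM:dual} with $t=2\eps-8\eta$ and $L=(4\kappa^2\eta^{-4}N+1)\eta^{-2}$.

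Draw $z\sim\nu$ and put $(P^1,P^2,P^3,P^4)=(P_{\theta_1},P_{\theta_2},P_{\theta_1'},P_{\theta_2'})$. Given $z$, generate independent blocks. Each block consists of four independent samples, of sizes $n,m,n,m$, from these four laws. For a $\sigma$-field $\mathcal G$, let $P^c_{\mathcal G}=E[P^c\mid\mathcal G]$. If $\mathcal G\subset\mathcal G'$, then
\begin{equation}\label{EQ:pyth}
E\,\KL(P^c\|P^c_{\mathcal G})=E\,\KL(P^c\|P^c_{\mathcal G'})+E\,\KL(P^c_{\mathcal G'}\|P^c_{\mathcal G}).
\end{equation}
Let $P_k^c$ be the conditional mean given the first $k$ blocks, and let $I_k=\sum_cE\,\KL(P^c\|P_k^c)$. The sequence $I_k$ is nonnegative and nonincreasing, and $I_0\le4\kappa$. So we can fix $k\le2\kappa\eta^{-4}$ with $I_k-I_{k+1}\le2\eta^4$.

The posterior $\pi$ after $k$ blocks satisfies $E\,\KL(\pi\|\nu)\le2kN\kappa$. By (\ref{EQ:means}) and Markov's inequality, with probability at least $1-\eta$,
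\begin{equation}\label{EQ:close}
\TV(P_k^1,P_k^3)\le2\eps-4\eta,\qquad\TV(P_k^2,P_k^4)\le2\eps-4\eta .
\end{equation}

We now modify block $k+1$ in two stages. Reveal its observations one at a time. An observation from sample $c$ has conditional law $P^c_{\mathcal G}$, where $\mathcal G$ is generated by all earlier observations. By (\ref{EQ:pyth}) and Pinsker's inequality, $E\,\TV(P^c_{\mathcal G},P_k^c)\le\eta^2$. In the first stage, pass the observation through a maximal coupling of $P^c_{\mathcal G}$ with $P^c_k$, using fresh randomness. Given the first $k$ blocks, the outputs are independent with laws $P_k^c$. In each sample, the fraction changed exceeds $\eta$ with probability at most $\eta$.

In the second stage, use maximal couplings to give samples 1 and 3 the law $(P_k^1+P_k^3)/2$, and samples 2 and 4 the law $(P_k^2+P_k^4)/2$. On (\ref{EQ:close}), the observations change independently, each with probability at most $\eps-2\eta$. By Chebyshev's inequality, the fraction changed in a sample then exceeds $\eps-\eta$ with probability at most $\eta/4$.

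After both stages, samples $(1,2)$ and samples $(3,4)$ have the same joint law. Under either hypothesis, let the contamination rule carry out these changes if they stay within the budget, and do nothing otherwise. The budget is exceeded with probability at most $4\eta$. The two averaged laws of the contaminated data are therefore within $8\eta$ in total variation. \qed

\subsection{Proof of Theorem \ref{THM:huber}}\label{APP:huber}

In this subsection and the next, asymptotic statements refer to $N\to\infty$. They are uniform over all problems with given $\eta$ and $(V_q)$, and constants $C$ may depend on these. Put
\[
\gamma=\eta/4,\quad K=N^\gamma,\quad\ell=NK,\quad s=\ell/K^2,\quad M=\ell/\log N,\quad J=\lceil4/\gamma\rceil .
\]

\paragraph{Step 1: Reduction to a finite space.}
Take $\nu$ from Lemma \ref{LEM:dual}, with $t=t_\eps-\eta$, with $L=N^{1+\eta}/3$, and with $\gamma$ in place of $\eta$. Since $P_\theta(f_\theta>B)\le V_qB^{1-q}$ for all $q$, there is $B=N^{o(1)}$ with $B\ge1$ and $P_\theta(f_\theta>B)\le N^{-2}/2$. For the finitely many $\theta$ that occur in $\nu$, choose simple functions $\tilde f_\theta$ with
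\[
0\le\tilde f_\theta\le\min(f_\theta,B),\qquad\int(f_\theta-\tilde f_\theta)\,d\mu\le N^{-2}.
\]
They are all constant on the cells of one finite partition of $\mathcal X$.

Let $\mathcal E$ consist of two copies of the set of cells of positive measure, one copy for each sample. Let $\bar\mu$ give each copy of a cell half its $\mu$-measure. Then $g^0=(\tilde f_{\theta_1},\tilde f_{\theta_2})$ and $g^1=(\tilde f_{\theta_1'},\tilde f_{\theta_2'})$ are functions on $\mathcal E$ that depend on $z$. From here on, norms and inner products are those of $L^2(\bar\mu^{\otimes k})$. A \emph{configuration} $Y$ is a finite multiset in $\mathcal E$, with $|Y|$ points. We write $\Pi(w)$ for a Poisson configuration with intensity $w\bar\mu$, conditionally on $w$ if $w$ is random.

\paragraph{Step 2: A prior with a Poincar\'e inequality.}
We claim that there is a prior $\pi$ with $\KL(\pi\|\nu)\le2\ell^2B/s$ such that, for $g=g^0$ and for $g=g^1$,
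\begin{equation}\label{EQ:poincare}
\Var_\pi T(\ell g)\le\sum_{k\ge1}\frac{s^k}{k!}E_\pi\|\nabla^kT(\ell g)\|^2
\end{equation}
for every real entire function $T$ of exponential type.

Put $x_z=\ell(g^0,g^1)$, so that $\|x_z\|^2\le2\ell^2B$. Let $y=x_z+\sqrt s\,G$, with $G$ a standard normal vector, and let $p_\pi$ be the law of $y$ when $z\sim\pi$. Choose $\pi$ to maximize
\[
2\,\KL(p_\pi\|N(0,sI))-\KL(\pi\|\nu).
\]
The first term lies in $[0,2\ell^2B/s]$. Comparison with $\pi=\nu$ gives the bound on $\KL(\pi\|\nu)$.

For a centered function $v(z)$, the second derivative of the objective along $(1+uv)\pi$ at $u=0$ is nonpositive. This says that $2E(E[v\mid y])^2\le Ev^2$. The adjoint operator has the same norm, so $\Var\,E[F(y)\mid z]\le\frac12\Var\,F(y)$ for square integrable $F$. Equivalently,
\[
\Var\,E[F(y)\mid z]\le E\,\Var(F(y)\mid z).
\]
Regard $T$ as a function of $x_z$ and take $F(y)=E\,T(y+i\sqrt s\,G')$, with $G'$ standard normal. Then $E\,F(x+\sqrt s\,G)=T(x)$ for all $x$. The Hermite expansion of $\Var(F(y)\mid z)$ now gives (\ref{EQ:poincare}).

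Since $2\ell^2B/s=2BN^{1+3\gamma}=o(L)$, inequality (\ref{EQ:means}) gives
\begin{equation}\label{EQ:filler}
\TV\left(E_\pi P_{\theta_i},E_\pi P_{\theta_i'}\right)\le t_\eps-\gamma+o(1),\qquad i=1,2.
\end{equation}

\paragraph{Step 3: Hiding the prior.}
The following proposition is proved in Section \ref{APP:erase}.

\begin{proposition}\label{PROP:erase}
Let $g$ be a finitely supported random function on $\mathcal E$ with $0\le g\le B$ that satisfies (\ref{EQ:poincare}), and let $\bar g=Eg$. There are random configurations $\Xi$ and $\Xi'$ with $E|\Xi|+E|\Xi'|=O(M)$ such that $\Pi(\ell g)+\Xi$ and $\Pi(\ell\bar g)+\Xi'$ are within $o(1)$ in total variation. Here $\Xi$ and $\Xi'$ are independent of $g$ and of the Poisson configurations.
\end{proposition}

Apply it to $g^0$ and $g^1$, obtaining $\Xi_0,\Xi_0'$ and $\Xi_1,\Xi_1'$. For $e\in\{0,1\}$, put $u^e=g^e+(\bar g^{1-e}-\bar g^e)_+$. With independent summands, both configurations
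\begin{equation}\label{EQ:two}
\Pi(\ell u^0)+\Xi_0+\Xi_1'\qquad\text{and}\qquad\Pi(\ell u^1)+\Xi_1+\Xi_0'
\end{equation}
are within $o(1)$ of $\Pi(\ell\max(\bar g^0,\bar g^1))+\Xi_0'+\Xi_1'$. They are therefore within $o(1)$ of each other.

\paragraph{Step 4: Making the outliers conditionally i.i.d.}
Put $\beta=4/K$. For $1\le i\le J$, define
\[
\lambda_i=2\beta(\log N)^{i-1},\qquad w_i=\prod_{l\ne i}\frac{\lambda_l}{\lambda_l-\lambda_i},\qquad c_i=\beta w_ie^{\lambda_i}/\lambda_i .
\]
Then $c_1\to1/2$, while $c_i=o(1)$ and $c_i\lambda_i=o(\beta)$ for $i\ge2$. Let $\mathcal L_\pm=\sum_i(c_i)_\pm\,\mathrm{Poisson}(\lambda_i)$, completed to probability laws by an atom at zero. Lagrange interpolation at $0$ gives
\[
\mathcal L_+(k)-\mathcal L_-(k)=\beta\,1\{k=1\},\qquad1\le k\le J .
\]

Replace each point in (\ref{EQ:two}) by an independent $\mathcal L_+$-distributed number of copies. The two resulting laws are still within $o(1)$. The part $\Pi(\ell u^e)$ becomes $\sum_{k\ge1}k\,\Pi(\ell\mathcal L_+(k)u^e)$, with conditionally independent terms. Up to total variation $O(\ell\lambda_J^{J+1})=o(1)$, this has the law of
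\[
\Pi(4Nu^e)+\sum_{k\ge1}k\,\Pi(\ell\mathcal L_-(k)u^e).
\]
The last sum is obtained by copying the points of another $\Pi(\ell u^e)$ according to $\mathcal L_-$. Given those points and their component labels $i$, it is a Poisson configuration. Its total intensity has expectation $o(\ell\beta)=o(N)$. In the same way, the copies of the points of the $\Xi$'s are conditionally Poisson, with expected total intensity $O(M\beta)=o(N)$.

Return to $\mathcal X$ by drawing each point from $\mu$ conditioned on its cell. Replace $\tilde f_\theta$ by $f_\theta$ in the clean part, which costs $O(1/N)$ in total variation. For $e=0$, conditionally on $z$ and the auxiliary variables, we obtain two independent Poisson processes with intensities $2N(P_{\theta_i}+\zeta_i)$, where the $\zeta_i$ are nonnegative measures. By (\ref{EQ:filler}), $\zeta_i(\mathcal X)\le t_\eps$ with probability $1-o(1)$. In that case $(P_{\theta_i}+\zeta_i)/\{1+\zeta_i(\mathcal X)\}$ has the form $(1-\eps)P_{\theta_i}+\eps Q_i$. The same holds for $e=1$, with $\theta_i'$ in place of $\theta_i$.

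With probability $1-o(1)$ each process has at least $N$ points. Selecting $n$ and $m$ of them at random gives Huber-contaminated samples. Thus a mixture of null laws and a mixture of alternative laws are within $o(1)$ in total variation, and $\mathcal R\ge1-o(1)$. \qed

\subsection{Proof of Proposition \ref{PROP:erase}}\label{APP:erase}

For a function $F$ of configurations, put $D_xF(Y)=F(Y+\delta_x)-F(Y)$. We regard $D^kF(Y)$ as a function on $\mathcal E^k$. Call $F$ \emph{tame} if it takes values in a Euclidean space and $\|F(Y)\|\le(N+|Y|)^C$. Call a quantity \emph{negligible} if it is $O(N^{-r})$ for every fixed $r$.

For tame $F$, the map $w\mapsto EF(\Pi(w))$ is entire of exponential type, with Taylor series
\begin{equation}\label{EQ:taylor}
EF(\Pi(w+w'))=\sum_{k\ge0}\frac1{k!}\left\langle (w')^{\otimes k},ED^kF(\Pi(w))\right\rangle .
\end{equation}
We also use two standard facts \cite{LP}. For a constant $w>0$, the Fock space isometry and the Poisson Poincar\'e inequality state that
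\begin{align}
E\|F(\Pi(w))\|^2&=\sum_{k\ge0}\frac{w^k}{k!}\|ED^kF(\Pi(w))\|^2,\label{EQ:fock}\\
\Var\,F(\Pi(w))&\le w\,E\|DF(\Pi(w))\|^2.\label{EQ:pp}
\end{align}

Put $b=\ell(g-\bar g)$, so that $|b|\le\ell B$. Define the symmetric cumulant kernels $\kk_j$ by
\[
\Lambda(\xi)=\log Ee^{\langle b,\xi\rangle}=\sum_{j\ge2}\langle\kk_j,\xi^{\otimes j}\rangle .
\]
We will move along the \emph{main process} $\Pi(\ell\bar g+tb)$, $0\le t\le1$, while auxiliary processes compensate for the change in its first $J$ cumulants.

\paragraph{Step 1: Bounds on the cumulants.}
Let $j=c+p+q\le J$. Fix $c$ arguments of $\kk_j$ at any points $x_1,\dots,x_c$, and regard the rest as the kernel of an operator from $L^2(\bar\mu^{\otimes q})$ to $L^2(\bar\mu^{\otimes p})$. If $c\ge1$, or if $p,q\ge1$, we claim that
\begin{equation}\label{EQ:flat}
\|\kk_j(x_1,\dots,x_c,\cdot\,,\cdot)\|_\op\le C(\ell B)^cs^{(p+q)/2}.
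\end{equation}

Define the Appell polynomials $\mathsf P_k(b)$, which are symmetric tensors, by
\[
e^{\langle b,\xi\rangle-\Lambda(\xi)}=\sum_{k\ge0}\langle\mathsf P_k(b),\xi^{\otimes k}\rangle .
\]
They have mean zero for $k\ge1$. For a symmetric tensor $A$, the $i$-th derivative of $\langle A,\mathsf P_k\rangle$ is the contraction of $A$ with $\mathsf P_{k-i}$. Let $v_k=\sup_{\|A\|=1}E\langle A,\mathsf P_k\rangle^2$. By (\ref{EQ:poincare}), $v_k\le\sum_{i=1}^ks^iv_{k-i}/i!$. Since $v_0=1$ and $e^{1/2}-1<1$, induction gives $v_k\le(2s)^k$.

Now choose $\zeta$ so that $\langle b,\zeta\rangle=\sum_{l\le c}u_lb(x_l)$, where the $u_l$ are scalar variables. Then
\[
\Lambda(\zeta+\xi+\xi')-\Lambda(\xi)-\Lambda(\xi')
=\log E\left[e^{\langle b,\zeta\rangle}e^{\langle b,\xi\rangle-\Lambda(\xi)}e^{\langle b,\xi'\rangle-\Lambda(\xi')}\right].
\]
In the expectation, the coefficient of $\prod_{l\in S}u_l$ with bidegree $(p',q')$ in $(\xi,\xi')$ is the operator $E[\prod_{l\in S}b(x_l)\,\mathsf P_{p'}\otimes\mathsf P_{q'}]$. Its norm is at most $(\ell B)^{|S|}(2s)^{(p'+q')/2}$. Expand the logarithm and take the coefficient of $u_1\cdots u_c$ with bidegree $(p,q)$. On the right we get a bounded number of tensor products of these operators, symmetrized on each side. On the left we get $j!/(p!\,q!)$ times the kernel in (\ref{EQ:flat}). This proves the claim.

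\paragraph{Step 2: The auxiliary processes.}
Fix $2\le j\le J$. Let $Z_1,\dots,Z_{j-1}$ be independent copies of $\Pi(\ell K)$, and let $|Z|$ be their total number of points. Put $\widehat Z_i=(Z_i-\ell K\bar\mu)/M$ and
\[
U(y)=\int\kk_j(x_1,\dots,x_{j-1},y)\prod_{i<j}\widehat Z_i(dx_i),\qquad
W^\pm=M\log\left(1+e^{\pm U/M}\right).
\]
Then $W^+-W^-=U$ and $0\le W^\pm\le M+|U|$. By (\ref{EQ:flat}) with $c=1$ and $q=0$,
\[
E\|U\|^2=\|\kk_j\|^2(\ell K/M^2)^{j-1}\le C(\ell B)^2(K^{-1}\log^2N)^{j-1}=o(M^2).
\]
Put $\lambda=M/(\ell K)$. For $0\le\tau\le C$, the \emph{auxiliary process} $Y_j^\pm(\tau)$ is defined as follows. Keep each point of $Z_1+\dots+Z_{j-1}$ independently with probability $\lambda$, and add $\Pi(\tau W^\pm)$. Its expected size is $O(M)$.

For a random configuration $Y$, let $\mathcal G_Y(\xi)=E\prod_{x\in Y}(1+\xi_x)$, regarded as a formal power series. For $Y=Y_j^\pm(\tau)$ we have
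\begin{equation}\label{EQ:logG}
\log\mathcal G_Y(\xi)=(j-1)M\langle1,\xi\rangle+\sum_{k\ge1}\tau^kL^\pm_{j,k}(\xi),
\end{equation}
where $L^\pm_{j,k}$ has no terms of degree less than $k$. Here $L^\pm_{j,1}(\xi)$ is the mean of $\langle W^\pm,\xi\rangle$ when the law of the $Z_i$ is tilted by $\prod(1+\lambda\xi_x)$. Under this tilt the $Z_i$ are independent copies of $\Pi(\ell K(1+\lambda\xi))$, so $\widehat Z_i$ has mean $\xi\bar\mu$. Hence
\begin{equation}\label{EQ:linear}
L^+_{j,1}(\xi)-L^-_{j,1}(\xi)=\langle\kk_j,\xi^{\otimes j}\rangle .
\end{equation}

\paragraph{Step 3: Sensitivity of $U$.}
Adding a point $x$ to $Z_i$ changes $U(y)$ by the symmetric kernel
\[
\Gamma(x,y)=M^{-1}\int\kk_j(x,y,\cdot)\,d\bigotimes_{l\ne i}\widehat Z_l .
\]
We claim that, for every fixed $r$,
\begin{equation}\label{EQ:gamma}
\left(E\|\Gamma\|_\op^r\right)^{1/r}\le N^{o(1)}K^{-2},\qquad
\max_x\left(E\|\Gamma(x,\cdot)\|^r\right)^{1/r}\le N^{o(1)}\sqrt s .
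\end{equation}

Let $\|\cdot\|_r$ be the Schatten norm, with $r\ge2$. The noncommutative Rosenthal inequality \cite{JX} states that, for independent centered random matrices $T_l$ of any size, $(E\|\sum_lT_l\|_r^r)^{1/r}$ is at most
\[
C_r\Big\{\big\|(\textstyle\sum_lET_l^*T_l)^{1/2}\big\|_r+\big\|(\sum_lET_lT_l^*)^{1/2}\big\|_r+\big(\sum_lE\|T_l\|_r^r\big)^{1/r}\Big\}.
\]
Split $Z_l$ into many independent Poisson pieces and pass to the limit. For an operator-valued function $T(x)$, this bounds $(E\|\int T\,d\widehat Z_l\|_r^r)^{1/r}$ by
\[
C_r\frac{\sqrt{\ell K}}{M}\left(\|T^{\rm out}\|_r+\|T^{\rm in}\|_r\right)
+C_r\frac{(\ell K)^{1/r}}{M}\left(\int\|T(x)\|_r^r\,\bar\mu(dx)\right)^{1/r}.
\]
Here $T^{\rm out}$ and $T^{\rm in}$ are the operators in which $x$ joins the output or the input variables.

Apply this bound to each $\widehat Z_l$ in turn, conditionally on the others. Each integrated argument becomes an output, an input or a fixed argument. In the end we reach operators of the form (\ref{EQ:flat}). Their Hilbert--Schmidt norms are at most $\sup|\kk_j|\le C(\ell B)^j$. So their Schatten norms exceed the bound in (\ref{EQ:flat}) by at most a factor $N^{C/r}$, with $C$ independent of $r$.

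An integrated argument therefore contributes either $\sqrt{\ell Ks}/M\le1$ or $(\ell K)^{1/r}\ell B/M\le N^{C/r+o(1)}$. The arguments $x,y$ and the factor $M^{-1}$ contribute $s/M$ for $\|\Gamma\|_\op$, and $\ell B\sqrt s/M$ for $\|\Gamma(x,\cdot)\|$. This gives (\ref{EQ:gamma}) with an extra factor $N^{C/r}$. Since $L^r$ norms increase with $r$ and $r$ is arbitrary, (\ref{EQ:gamma}) follows.

\paragraph{Step 4: A variance inequality.}
Let $Y$ be the main process or an auxiliary process. Write $SF$ for the conditional expectation of $F(Y)$ given $g$ or given $(Z_i)$, respectively. Put $\sigma=16\ell/K$. We claim that for tame $F$, uniformly in $t$ and $\tau$,
\begin{equation}\label{EQ:var}
\Var(SF)\le\sum_{k\ge1}\frac{\sigma^k}{k!}E\|SD^kF\|^2+\text{negligible}.
\end{equation}
For the main process this follows from (\ref{EQ:poincare}) and (\ref{EQ:taylor}), because $s\le\sigma$.

For an auxiliary process, apply (\ref{EQ:pp}) to each $Z_i$ and sum over $i$. Adding $x$ to $Z_i$ changes $\tau W^\pm(y)$ by an amount $e_x(y)$. By Taylor's formula,
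\[
|e_x(y)|\le\tau|\Gamma(x,y)|,\qquad
|e_x(y)-\tau\chi(y)\Gamma(x,y)|\le\tau\Gamma(x,y)^2/M,
\]
for a function $\chi$ with $|\chi|\le1$. Let $\Omega=\{x:\|\Gamma(x,\cdot)\|^2\le\ell K^{-3/2}\}$ if $\|\Gamma\|_\op\le K^{-3/2}$, and let $\Omega=\emptyset$ otherwise. By (\ref{EQ:gamma}) and Markov's inequality, $E\bar\mu(\Omega^c)$ is negligible.

Replace $e_x(y)$ by $\tilde e_x(y)=e_x(y)1\{x,y\in\Omega\}$. The changed intensity remains nonnegative. All the intensities involved are at most $(N+|Z|)^C$, and $F$ is tame. So the replacement alters the increment of $SF$ by at most $(N+|Z|)^{C}(1\{x\notin\Omega\}+\bar\mu(\Omega^c))$. Its contribution to (\ref{EQ:pp}) is negligible.

By the Schur test, the kernel $\Gamma^21_{\Omega\times\Omega}$ has operator norm at most $\ell K^{-3/2}$. Hence $\|\tilde e\|_\op\le CK^{-3/2}\log N$. For large $N$, each of the three quantities
\[
\max_x\|\tilde e_x\|^2,\qquad J\ell K\|\tilde e\|_\op^2,\qquad J\ell K\lambda^2
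\]
is therefore at most $\ell/K$.

Put $F_k=SD^kF$. The new point is kept with probability $\lambda$. So by (\ref{EQ:taylor}), the modified increment of $SF$ is
\[
\sum_{k\ge1}\frac{\langle\tilde e_x^{\otimes k},F_k\rangle}{k!}
+\lambda\sum_{k\ge1}\frac{\langle\tilde e_x^{\otimes(k-1)},F_k(x,\cdot)\rangle}{(k-1)!}.
\]
In the first sum, bound one factor by $\|\tilde e\|_\op$. Bound all other factors by $\max_x\|\tilde e_x\|$. The norm of the increment in $L^2(J\ell K\bar\mu)$ is then at most $\sum_k(k+1)(\ell/K)^{k/2}\|F_k\|/k!$. By the Cauchy--Schwarz inequality and $(k+1)^2\le4^k$, the square of this sum is at most $(e^{1/4}-1)\sum_k\sigma^k\|F_k\|^2/k!$. Since $2(e^{1/4}-1)<1$, inequality (\ref{EQ:var}) follows.

\paragraph{Step 5: Only $J$ cumulants matter.}
Let $Y=Y_t$ be the main process, or an auxiliary process whose parameter $\tau(t)$ has a bounded derivative. The derivative $\dot w$ of its Poisson intensity satisfies $E\|\dot w\|^2\le C(\ell B)^2$. Let $q_t(\xi)$ be the part of $\partial_t\log\mathcal G_{Y_t}(\xi)$ of degree at most $J$. Write $q_t(D)$ for the operator obtained by substituting $D_x$ for $\xi_x$.

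Let $\Psi(\cdot)=E\phi(\,\cdot+Y'+\Pi(M))$, where $|\phi|\le1$ and $Y'$ is any configuration independent of $\Pi(M)$. We claim that, uniformly in $t$, $\phi$ and $Y'$,
\begin{equation}\label{EQ:deriv}
\partial_tE\Psi(Y_t)=E\,q_t(D)\Psi(Y_t)+o(1).
\end{equation}

Fix $t$. There is a polynomial $Q$ of degree at most $J$ in the point counts such that $ED^kQ(Y)=ED^k\Psi(Y)$ for $0\le k\le J$. To see this, write $Q(Y)=\sum_{k\le J}\frac1{k!}\sum A_k(x_1,\dots,x_k)$, where $A_k$ is symmetric and the inner sum is over ordered $k$-tuples drawn from $Y$ without replacement. The equations for the $A_k$ are triangular. They give
\[
\sup|A_k|\le2^k+\sum_{1\le i\le J-k}\sup|A_{k+i}|\,E|Y|^i\le N^C,
\]
so $Q$ is tame.

Adding a point $x$ is the operator $1+D_x$. Hence $EQ(Y_t)=\mathcal G_{Y_t}(D)Q(\emptyset)$. Differentiate with $Q$ held fixed, and use $D^{J+1}Q=0$ to obtain
\[
\partial_tEQ(Y_t)=E\,q_t(D)Q(Y_t)=E\,q_t(D)\Psi(Y_t).
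\]

It remains to treat $F=\Psi-Q$. Put $m_k=\sigma^kE\|SD^kF\|^2$. For $k>J$ we have $D^kF=D^k\Psi$, and (\ref{EQ:fock}) gives $m_k\le k!\,(\sigma/M)^k$. For $1\le k\le J$, the variable $SD^kF$ has mean zero. Applying (\ref{EQ:var}) to $D^kF$ gives
\[
m_k\le\sum_{i\ge1}m_{k+i}/i!+\text{negligible}.
\]
Since $\sigma/M=16K^{-1}\log N\to0$, downward induction from $k=J$ yields $m_1\le C(\sigma/M)^{J+1}$. Therefore
\[
|\partial_tEF(Y_t)|=|E\langle\dot w,SDF\rangle|\le C\ell B\,M^{-1/2}(\sigma/M)^{J/2}\le N^{1-\gamma J/2+o(1)}=o(1).
\]
This proves (\ref{EQ:deriv}).

\paragraph{Step 6: Cancellation.}
There are smooth positive functions $\tau_1,\dots,\tau_J$ on $[0,1]$, depending only on $J$, such that
\[
\sum_l\tau_l(u)-u\quad\text{and}\quad\sum_l\tau_l(u)^k\quad(2\le k\le J)
\]
are constant in $u$. Indeed, the first $J$ power sums have a nonsingular Jacobian at $(1,2,\dots,J)$. The inverse function theorem gives such a curve on a short interval $[0,u_0]$, and we replace $\tau_l(u)$ by $\tau_l(u_0u)/u_0$.

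With independent summands, define
\[
\mathbf Y_t=\Pi(\ell\bar g+tb)+\Xi_{(t)},\qquad
\Xi_{(t)}=\Pi(M)+\sum_{j=2}^J\sum_{l=1}^J\left\{Y_j^+(\tau_l(1-t^j))+Y_j^-(\tau_l(t^j))\right\}.
\]
The main process contributes $\langle\ell\bar g,\xi\rangle+\sum_jt^j\langle\kk_j,\xi^{\otimes j}\rangle$ to $\log\mathcal G_{\mathbf Y_t}$. By (\ref{EQ:logG}) and (\ref{EQ:linear}), up to degree $J$ the auxiliary processes of order $j$ contribute $-t^j\langle\kk_j,\xi^{\otimes j}\rangle$ plus terms free of $t$. So the polynomials $q_t$ of all the summands add up to zero.

Let $|\phi|\le1$, and differentiate $E\phi(\mathbf Y_t)$ one summand at a time. By (\ref{EQ:deriv}), each summand that depends on $t$ contributes $E\,q_t(D)\phi(\mathbf Y_t)+o(1)$, with its own $q_t$. The number of summands is bounded, so the derivative is $o(1)$, uniformly in $t$ and $\phi$. Thus $\mathbf Y_1$ and $\mathbf Y_0$ are within $o(1)$ in total variation. Take $\Xi=\Xi_{(1)}$ and $\Xi'=\Xi_{(0)}$. \qed

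\subsection{Proof of Corollaries \ref{COR:breakdown}, \ref{COR:convex} and \ref{COR:partial}}

Corollary \ref{COR:breakdown} follows from the monotonicity of $\Delta$ and Theorems \ref{THM:upper}--\ref{THM:huber}, applied with arbitrarily small fixed slack.

For Corollary \ref{COR:convex}, take $\A$ from (\ref{EQ:converse}). Consider a set of parameters whose pairwise $d_\A$-distances exceed $\eta/4$. By Hoeffding's inequality, its members can be identified with probability at least $1/2$ from $O(\bar h/\eta^2)$ clean observations. By Fano's inequality, the logarithm of its size is $O(\kappa\bar h/\eta^2)$. A maximal such set gives a partition into cells of $d_\A$-diameter at most $\eta/2$. A mixture over a cell is within $\eta/2$ of each member on every score in $\A$, and total variation dominates $d_\A$. The assertion follows.

For Corollary \ref{COR:partial}, apply (\ref{EQ:converse}) to $(\theta,\theta)\in\Theta_0$ and $(\theta,\theta')\in\Theta_1$. This gives $d_\A(\theta,\theta')>t_\eps-2\eta$ whenever $d(\psi(\theta),\psi(\theta'))\ge\delta$. The region of Theorem \ref{THM:upper} for contamination $\eps-3\eta$ has diameter at most $t_{\eps-3\eta}+\eta\le t_\eps-2\eta$. So we may take $\widehat\psi$ to be the value of $\psi$ at any point of the region, for example the first one in a fixed $d_\A$-dense sequence. The claim about the test follows from the triangle inequality. \qed

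\subsection{Proof of Theorem \ref{THM:functional}}

For the upper bound, take $\log|\A|\le n_\wedge\eta^2/8-3$ and use the midpoint of the range of $\psi$ on $C_1\times C_2$. This set has diameter at most $t_\eps+\eta$. It contains $\vt$ with probability at least $1-4e^{-3}>2/3$.

For the lower bound, suppose that an estimator attains the radius $r$. By Fano's inequality, a set of values of $\psi$ that are pairwise more than $2r$ apart has at most $e^{3\kappa N}$ elements. So the range of $\psi$ is covered by that many intervals of length $4r$. Hence there is a set $\mathcal T$ of at most $(4/\eta+1)e^{3\kappa N}\le e^{4\kappa N}$ numbers that meets $[\psi(\vt),\psi(\vt)+\eta r]$ for every $\vt$.

For $\tau\in\mathcal T$, the estimator gives a test of $\psi\le\tau$ against $\psi>\tau+2r$ with risk at most $2/3<1-\eta$. Whenever both hypotheses are nonempty, (\ref{EQ:converse}) gives a family $\A_\tau$. The union $\A$ of these families has $\log|\A|\le\bar h+4\kappa N$. It satisfies $d_\A(\vt,\vt')>t_\eps-2\eta$ whenever $\psi(\vt')-\psi(\vt)>(2+\eta)r$. This is the lower bound. \qed

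\subsection{Proof of Theorem \ref{THM:cone} and Details of the Examples}

Suppose that $\mathcal U$ attains the value $c$ in the definition of $c(h)$. Given $(\theta,\theta)\in\Theta_0$ and $(\theta_1,\theta_2)\in\Theta_1$, some $u\in\mathcal U$ and some $i$ satisfy $|\langle u,\theta_i-\theta\rangle|\ge c\rho/2$. The half-space with normal $u$ through the midpoint of these two means separates them by at least $\mathsf D(c\rho)$. Rounding its offset to a grid of $r$ points in $[-R,R]$ costs at most $R/r$. This proves the lower bound.

For the upper bounds, compare $(0,0)$ with $(v,-v)$, where $v\in\mathcal C$ and $\|v\|=\rho/2$. The total variation distance in each sample is $\mathsf D(\rho)$. For a score $a$, the Hermite expansion gives
\[
P_va-P_0a=\sum_{k\ge1}\langle T_k,v^{\otimes k}\rangle/\sqrt{k!},\qquad\sum_{k\ge1}\|T_k\|^2\le1/4 .
\]
Regard $T_k$ as a linear map from $\mathbb R^p$ to tensors of order $k-1$, and put $\Sigma=\sum_kT_k^*T_k$. Then $\mathrm{tr}\,\Sigma\le1/4$. If $u_1,\dots,u_r$ are leading eigenvectors of $\Sigma$ (all of them if $p<r$), then
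\[
|P_{\pm v}a-P_0a|^2\le e^{\|v\|^2}v^T\Sigma v\le\tfrac14e^{\|v\|^2}\Big(\max_l\langle u_l,v\rangle^2+\|v\|^2/r\Big).
\]
Collecting these eigenvectors over $a\in\A$ proves the theorem.

In Example \ref{EXM:orthant}, let $v$ have independent Bernoulli coordinates with a fixed mean $\beta$. By Hoeffding's inequality, for large $p$ there is a positive probability that $\|v\|^2\ge\beta p/2$ and $|\langle u,v\rangle|\le\beta\sqrt p+\sqrt{h+1}$ for all $u\in\mathcal U$. Hence $\limsup c(h)\le\sqrt{2\beta}$, and $\beta$ is arbitrary.

In Example \ref{EXM:circular}, the lower bound follows from $c(0)\ge c_0$. For the upper bound, take $v=(\rho/2)(c_0,\sqrt{1-c_0^2}\,u)$ with $u$ uniform on the unit sphere of $\mathbb R^{p-1}$. The maps $u\mapsto P_{\pm v}a$ are $\rho$-Lipschitz. By concentration on the sphere, for some $u$ all of them, with $a\in\A$, are within $O(\sqrt{(h+1)/p})$ of their means. The chi-square divergence of $EP_{\pm v}$ from $N(\pm Ev,I_p)$ is at most $Ee^{\rho^2\langle u,u'\rangle/4}-1=O(1/p)$, where $u'$ is an independent copy of $u$. Hence $\Delta(h)\le\mathsf D(c_0\rho)+O(\sqrt{(h+1)/p})$. \qed

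\end{document}
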